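\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Unif}{Unif}

\title{Unconditional Memory Checking and Storage Enforcement\\ with Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user with very little memory keeps a file of $n$ words on an untrusted server. She wants to read it, modify it and audit it for as long as she likes. Merkle trees and their relatives make this cheap under cryptographic assumptions. With classical queries such assumptions are necessary: Naor and Rothblum showed that otherwise the user's space times the cost of a read is $\Omega(n)$.

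We show that no computational assumption is needed if the server's memory can be read in superposition over a noiseless channel. Our honest server is a passive array of $O(n)$ classical words. Between requests the user keeps $\lambda\polylog n$ secret classical bits. Reads \emph{and} writes take $\lambda\polylog n$ queries and time, in expectation and amortized over the writes. The user stops the first time she detects cheating. Against a computationally unbounded quantum server, the probability that she \emph{ever} accepts a wrong value is at most $2^{-\lambda}$, however many requests she makes. The exponent of the logarithm is a large constant.

The protocol also allows unlimited audits, each of expected cost $\lambda^2\polylog n$. Suppose that a server passes a fixed sequence of requests, ending in an audit, with probability at least $2^{1-\lambda}$. Then its memory in qubits plus the length of its audit program is at least $C(x)-\lambda\polylog n$, where $C(x)$ is the Kolmogorov complexity of the current file.

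The proof rests on a Hilbert space strengthening of minimum distance, which we call rigidity and establish for nested expander codes.
\end{abstract}

\section{Introduction}

A user hands a file $x$ of $n$ words to a remote server and keeps only a short secret. Later she wants to know that the server still has $x$. Husain, Ko, Rudra and Uurtamo~\cite{HKRU} gave a solution that needs no cryptography. The user remembers one random symbol $(\beta,H(x)_\beta)$ of a list-decodable encoding of $x$, and later asks the server for that symbol. A server that answers with noticeable probability must store nearly $C(x)$ bits, where $C(x)$ is the plain Kolmogorov complexity of $x$.

This guarantee holds against servers of unlimited computational power, but much of what cryptographic schemes offer is lost. Each audit uses up a secret, as those authors point out. A server that holds only $x$ has to read all of it to answer. There is also no way to read or overwrite a single word and be sure of the result, which is the problem of \emph{online memory checking}~\cite{BEGKN}. Under cryptographic assumptions, reads, writes and audits can all be done with polylogarithmic overhead~\cite{Merkle,BEGKN,SSP}. One would like the same without the assumptions.

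Classically this is impossible. Naor and Rothblum~\cite{NR} proved that for an online memory checker secure against unbounded adversaries, the private space times the number of bits probed per read is $\Omega(n)$. This holds even if writes are free. Their adversary watches the probes and gradually learns where the user looks. They also showed that beating the bound against efficient adversaries requires (infinitely-often) one-way functions.

We show that the barrier disappears when the memory can be probed in superposition. For every security parameter $\lambda$ we give an explicit protocol with the following properties (Theorem~\ref{thm:main} and Corollary~\ref{cor:enforce}).
\begin{itemize}
\item The honest server stores $O(n)$ classical words and does nothing except answer memory accesses. Between requests the user stores $\lambda\polylog n$ classical bits.
\item A read costs $\lambda\polylog n$ in expectation, and so does a write after amortization. An audit costs $\lambda^2\polylog n$ in expectation.
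\item A cheating server may be any quantum machine and may choose the requests itself. It makes the user accept a wrong value with probability at most $2^{-\lambda}$. This is the total over an infinite run.
\item If a server passes a fixed sequence of requests ending in an audit with probability at least $2^{1-\lambda}$, then its memory and its audit program together have size at least $C(x)-\lambda\polylog n$.
\end{itemize}

The model has its price. The user needs $\polylog n$ noiseless qubits while a request is in progress, and a noiseless channel to the server. We charge unit cost for a superposition query to one word. The user stops for good at her first rejection. Unlike in~\cite{HKRU}, the honest server stores an encoding that is a constant factor longer than $x$. Finally, the exponent of the logarithm in our proof is in the hundreds, so this is a feasibility result.

The closest earlier work is by van Dam and Yuan~\cite{vDY}, who proposed a quantum memory checker based on quantum fingerprints. Their adversary alters a classical string, which then answers all the queries of a request faithfully. Their analysis does not cover a server that answers the fingerprint queries honestly and lies on the decoding queries. Also, every write in their scheme re-encodes the whole file. As far as we know, ours is the first unconditionally secure online checker with polylogarithmic user space and polylogarithmic overhead for both reads and writes. Appendix~\ref{app} has a fuller comparison.

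\paragraph{Our techniques:} As in~\cite{HKRU}, the user's secret is a random position of a codeword together with its contents. We call this a \emph{key}. To use a key without losing it, the user hides it in a batch of random local tests of the code. She checks that the answers satisfy the tests and agree with the key, and takes a random position of the batch as her next key. She then repeats the query, which erases the answers. Half of the time she runs a decoy instead, with all batches in superposition. A server that keeps a record of the batch disturbs the decoy. Decoys of this kind go back to the quantum private queries of Giovannetti, Lloyd and Maccone~\cite{GLM}.

Decoys alone do not give a proof. A server can learn a little about the key at little risk, and small amplitudes can add up over many rounds, as in the attack of~\cite{NSBU} on quantum money. Moreover, a server that knows something about the key can give some wrong answers safely, and these can tell it something about the next key. We need this feedback loop to have gain less than one. We measure the server's knowledge by the variance of its state vector as a function of the key. If the code is \emph{rigid}, each renewal shrinks this variance, up to a term proportional to the probability of rejection (Section~\ref{sec:one}). A potential function then charges all successful cheating to the risk of being caught (Section~\ref{sec:many}). No union bound over time is taken.

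To read a chosen word we need a key at a chosen position. The known locally decodable codes with polylogarithmic locality are too long for cheap writes. We use codes of rate $1-O(1/\log n)$ nested along a binary tree, an idea due to Kumar and Mon~\cite{KM} and developed for expander codes by Cohen and Yankovitz~\cite{CY}. The user splits a key into two, keeps one, and tries again until the other falls in the subtree she wants. Section~\ref{sec:code} proves that such a code is rigid at every node. Writes are then handled by a standard hierarchy of tables.

\paragraph{Another application:} Since the honest server is passive, it can be the main memory of a computer. A trusted processor with $\lambda\polylog n$ bits and qubits, and superposition access to that memory, can run any RAM program that uses $n$ words. After initialization the expected amortized slowdown is $\lambda\polylog n$. The program may run forever and release its outputs as it goes. Whoever controls the memory can halt it, but can cause a wrong output only with probability $2^{-\lambda}$.

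\section{Preliminaries}

Throughout, $n=2^m$ is sufficiently large and $\lambda\ge1$ is an integer. A \emph{word} is an element of $\F=\F_{2^b}$, where $m+2\le b=O(m)$. We write $\polylog n$ for $m^{O(1)}$ with an absolute constant in the exponent.

Quantum states are unnormalized, so squared norms are probabilities. For a random vector $f$ in a Hilbert space, put $\|f\|_2^2=\E\|f\|^2$ and $\Var f=\|f-\E f\|_2^2$. We often use three facts: conditional expectation is an orthogonal projection; $\sqrt{\Var}$ is a seminorm; and $\Var f\le\|f-v\|_2^2$ for every fixed vector $v$.

\subsection{Verification Protocol}

The \emph{honest server} holds an array $y$ of words. The user may overwrite a word by a classical message. She may also make a \emph{query}: she sends two registers, and the server applies
\[
\ket{a}\ket{z}\mapsto\ket{a}\ket{z+y(a)}
\]
and returns them. Several queries may be sent together. Since $\F$ has characteristic two, a query is its own inverse. The user has private coins and can apply one- and two-qubit gates. The \emph{cost} of a procedure is its number of queries, writes and local steps when the server is honest.

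The user has access to the initial file $x\in\F^n$ only during pre-processing. Afterwards she serves a sequence of classical requests. A \emph{read} outputs one word of the current file. A \emph{write} changes one word. An \emph{audit} outputs a random hash of the stored data, specified in Section~\ref{sec:rw}. At any moment she may \emph{reject}, which ends the protocol.

A \emph{cheating server} is an arbitrary quantum strategy with unlimited memory and time. It receives everything the user sends and sees her outputs. It may choose the initial file and, adaptively, the requests. A missing reply causes rejection, so we may assume that it always replies.

\begin{definition}
A protocol has \emph{lifetime error} $\eps$ if the following hold. With the honest server, the user never rejects and all her outputs are right. With any cheating server, the probability that she ever produces a wrong output is at most $\eps$.
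\end{definition}

\subsection{Rigidity}

An \emph{item} is a labelled tuple of addresses, and $y(k)$ denotes the contents of item $k$ in the array $y$. A \emph{test} $\tau$ has $s$ slots holding items $\tau[1],\dots,\tau[s]$, not necessarily distinct. It also specifies which assignments of words to the addresses in these items are \emph{allowed}. A \emph{test system} is a distribution $\nu$ on finitely many tests. An array is \emph{valid} if every test allows it. The \emph{key distribution} $\mu$ is the law of $\tau[j]$ for $\tau\sim\nu$ and uniform $j\in[s]$.

A \emph{batch} is a tuple $c=(\tau_1,\dots,\tau_r)\sim\nu^r$. A \emph{mark} is an independent uniform pair $t=(i,j)\in[r]\times[s]$, and it points to the item $k(c,t)=\tau_i[j]$. An \emph{allowed answer} $z$ to $c$ consists of one allowed assignment for each $\tau_i$. The $r$ assignments need not agree with one another. Given a valid $y$, we say that $z$ is \emph{wrong at} $t=(i,j)$ if its $i$th assignment differs from $y$ on $\tau_i[j]$.

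\begin{definition}\label{def:rigid}
Let $0<\kappa\le1$. A test system is \emph{$\kappa$-rigid} if the following holds for every valid $y$ and every $r\ge2$. Let $u_{c,z}$ be vectors in a Hilbert space, one for each batch $c$ and allowed answer $z$, which are pairwise orthogonal for each fixed $c$. Put
\[
a(c,t)=\sum_{z\text{ wrong at }t}u_{c,z},\qquad \bar a(k)=\E\big[a(c,t)\mid k(c,t)=k\big].
\]
Then $\Var_{k\sim\mu}\bar a\le(1-\kappa)\|a\|_2^2$.
\end{definition}

For intuition, let a server answer every batch from one other valid array $y'$. Then $\bar a$ is the indicator of the items on which $y'$ differs from $y$. The inequality says that these items, if there are any, have measure at least $\kappa$. Rigidity thus extends minimum distance to servers whose answers are quantum and depend on the whole batch.

\subsection{Plain Kolmogorov Complexity}

Fix a universal Turing machine. Then $C(x)$ is the length of a shortest input on which it prints $x$. If a program of length $p$ enumerates a set of size at most $L$ that contains $x$, then $C(x)\le p+\log L+O(\log p)$.

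\subsection{Known Results}

\begin{theorem}[\cite{AGHP}]\label{thm:bias}
For all $e,l\ge1$ there is a list of $4^l$ vectors in $\F_2^e$, each computable in time $\mathrm{poly}(e,l)$, on which every nontrivial character has average at most $e/2^l$ in absolute value.
\end{theorem}

\begin{theorem}[Offline checking~\cite{BEGKN}]\label{thm:offline}
A deterministic RAM program with $N$ words of memory and time bound $T$, where $N,T\le n^{O(1)}$, can be run on $O(N)$ words of untrusted classical memory with $\polylog n$ private bits and cost $(N+T)\polylog n$. The checker's messages do not depend on its coins. It accepts an honest memory. If some read returns a value other than the one last written, it rejects by the end of the run with probability at least $1/2$.
\end{theorem}

\begin{theorem}[Parallel repetition~\cite{Gutoski}; see also {\cite[Chapter 4]{VW}}]\label{thm:rep}
Suppose that a quantum verifier interacts with one prover for finitely many rounds and accepts with probability at most $p$, whatever the prover does. Then no prover makes $R$ independent copies, run in parallel, all accept with probability more than $p^R$.
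\end{theorem}

\section{One Key Result}\label{sec:one}

Fix a $\kappa$-rigid test system, a valid array $y$, and $r=\lceil16/\kappa^2\rceil$. A \emph{key} is an item $k\sim\mu$ together with a stored value. It is \emph{right} if that value is $y(k)$.

To \emph{query a batch}, the user queries all the addresses of all its tests together, with the answer registers initially zero. She pads the tests to a common length by repeating addresses. A reply in which a repeated address gets two different values within one test is not allowed.

A \emph{trial} on a key is either \emph{single} or \emph{double}. The user tosses a private fair coin, performs one of the following two procedures, and then announces the coin.

\medskip\noindent\textbf{Decoy.}
\begin{enumerate}
\item Prepare $\ket{\Omega}=\sum_c\sqrt{\nu^r(c)}\,\ket{c}$ in a private register, and compute the addresses of $c$ into the query registers.
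\item Query the batch. When the registers come back, send them again unchanged.
\item Uncompute the addresses. Measure whether the private and query registers are in the state $\ket{\Omega}\ket{0}$, and reject if not. Keep the old key.
\end{enumerate}

\noindent\textbf{Real.}
\begin{enumerate}
\item Sample $(c,t)$ conditioned on $k(c,t)=k$, and query the batch $c$.
\item Make the two-outcome measurement that asks whether the answer is allowed and agrees at $t$ with the stored value. Reject if not.
\item Pick a fresh uniform mark $t'$. In a double trial pick two, uniformly subject to their having different indices $i$. Measure the answer at the new marks only. The items at these marks, with the measured values, are the new keys.
\item Send the query registers again. When they come back, uncompute the addresses and discard the registers. Forget the old key, the batch and the marks.
\end{enumerate}

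The honest server always passes, and the new keys are then right. The new items have law $\mu$, and in a double trial they are independent.

Now consider a cheating server. We purify it and give it the discarded registers, which can only help it. We say that it is \emph{in state $f$} if the key is right and the server's vector is $f(k)$ when the item is $k\sim\mu$. Let $\rho_0$ and $\rho_1$ be the probabilities of rejection in the decoy and real procedures, and let $\rho=\rho_0+\rho_1$.

In the real procedure, let $\psi$ be the server's final vector on the branch where the user does not reject and all new keys are right. It is a function of the batch and the marks. Define
\[
f'=\E[\psi\mid\text{the new items}],\qquad L=\|f\|_2^2-\rho_1-\|f'\|_2^2 .
\]
Equivalently,
\begin{equation}\label{eq:L}
L=\Pr[\text{no rejection, and some new key is wrong}]+\|\psi-f'\|_2^2 .
\end{equation}
This is the probability that we will concede to the server.

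\begin{theorem}\label{thm:one}
The following hold for every server and every state $f$.
\begin{itemize}
\item[(i)] A decoy that is passed leaves the state $Bf$, where $B$ is a contraction that does not depend on the key. The map $f\mapsto f'$ is a linear contraction.
\item[(ii)] $L\le50(\Var f+\rho)$ and $\Var f'\le32(\Var f+\rho)$.
\item[(iii)] In a single trial, $\Var f'\le(1-\kappa/4)\Var f+36\rho/\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $U_c$ be the isometry that prepares the query registers for $c$ and then applies the server's first action. Let $V_c$ be the unitary that applies its second action and then uncomputes the addresses. These are the same in both procedures, because the coin is announced afterwards. Let $W_{c,t}$ project onto the allowed answers that are wrong at $t$. Let $R_{c,t}\ge W_{c,t}$ project onto the replies rejected in Step 2. Let $W^*$ project onto the allowed answers that are wrong at some new mark. With $f=f(k(c,t))$ we have
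\[
\rho_1=\|R_{c,t}U_cf\|_2^2,\qquad \psi=V_c(I-W^*)\phi,\quad\text{where }\phi=(I-R_{c,t})U_cf .
\]
In a decoy, the joint state before the measurement is $\sum_c\sqrt{\nu^r(c)}\,\ket{c}\otimes V_cU_cf(k)$. So $B=\Pi\,\E_cV_cU_c$, where $\Pi$ projects the query registers onto zero. This proves (i).

Put $g=\E f$, $\ell=\sqrt{\Var f}$ and $\delta=\ell+\sqrt\rho$. Since $\E_c\langle V_cU_cg,Bg\rangle=\|Bg\|^2$, and the quadratic form of $I-B^\dagger B$ is convex,
\begin{equation}\label{eq:decoy}
\|V_cU_cg-Bg\|_2^2=\|g\|^2-\|Bg\|^2\le\|f\|_2^2-\|Bf\|_2^2=\rho_0 .
\end{equation}
Since $\|f-g\|_2=\ell$, the triangle inequality gives
\begin{equation}\label{eq:wrong}
\|W_{c,t}U_cg\|_2\le\delta,\qquad\|\phi-U_cg\|_2\le\delta .
\end{equation}

We turn to (ii). Each new mark is uniform and independent of $c$, so~\eqref{eq:wrong} gives $\|W^*U_cg\|_2\le2\delta$, and hence $\|W^*\phi\|_2\le3\delta$. Also
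\[
\|\psi-Bg\|_2\le\|\phi-U_cg\|_2+\|W^*U_cg\|_2+\|V_cU_cg-Bg\|_2\le4\delta .
\]
Therefore $\|\psi-f'\|_2^2+\Var f'=\Var\psi\le16\delta^2$, and~\eqref{eq:L} gives $L\le25\delta^2$. Now use $\delta^2\le2(\ell^2+\rho)$.

For (iii) we first average over the old mark. For a batch $c$, the vector $\E_tf(k(c,t))-g$ is the average of $r$ vectors, one for each test. These are independent, have mean zero, and have second moment at most $\ell^2$. Hence
\[
\|\E_t\phi-U_cg\|_2\le\ell/\sqrt r+\sqrt\rho .
\]
Put $a(c,t')=V_cW_{c,t'}U_cg$. As $t$ is independent of $(c,t')$, the last bound and~\eqref{eq:decoy} give
\[
\E_t\psi=V_c(I-W_{c,t'})\E_t\phi=Bg-a(c,t')+\xi,\qquad\|\xi\|_2\le\ell/\sqrt r+2\sqrt\rho .
\]
The vector $a(c,t')$ has the form in Definition~\ref{def:rigid}: take $u_{c,z}=V_cP_zU_cg$, where $P_z$ projects onto the answer $z$. Moreover $\|a\|_2\le\delta$ by~\eqref{eq:wrong}. Conditioning on the new item and applying rigidity, we get
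\[
\sqrt{\Var f'}\le\sqrt{1-\kappa}\,\delta+\ell/\sqrt r+2\sqrt\rho\le\Big(1-\frac\kappa4\Big)\ell+\frac\kappa4\cdot\frac{12\sqrt\rho}{\kappa}.
\]
Squaring and using convexity gives (iii).
\end{proof}

\section{Multiple Key Result}\label{sec:many}

We now let the user hold several keys. Each key comes with a $\kappa$-rigid test system, a valid array that defines which values are right, and an integer \emph{age}. These data and the user's next move are determined by the public history, meaning the classical messages exchanged so far. She need not store the array. The keys are her only secrets between moves.

Let $\alpha^*=O(1/\kappa)$ be the least integer with $(1+\kappa/8)^{\alpha^*}\ge65$. A key of age $\alpha^*$ is \emph{ripe}. The permitted moves are as follows.
\begin{description}
\item[Renew.] Run a single trial on a key of age $\alpha<\alpha^*$. If the trial is real, the new key has age $\alpha+1$.
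\item[Split.] Run a double trial on a ripe key. If the trial is real, both new keys have age $0$.
\item[Filter.] Announce a random bit whose law depends only on the item of one key. The key keeps its age, and its distribution becomes the conditional one. It may take part in further trials only with a $\kappa$-rigid test system that has this key distribution and for which its array is valid.
\item[Drop.] Forget a key.
\item[Reveal.] Announce the stored value of a key whose distribution is a point mass.
\item[Talk.] Exchange classical messages, and possibly reject, independently of all keys. This move may also create a ripe key, whose item is drawn independently of everything else. In that case every transcript must satisfy one of two conditions: the new key is right whichever item was drawn, or the user rejects with probability at least $1/2$.
\end{description}

\begin{theorem}\label{thm:many}
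Let $\theta=\kappa^2/10^7$. Suppose that the user starts with no keys and makes only these moves for as long as every revealed value has been right. Then, against any server, the probability that she ever reveals a wrong value is at most $1-\theta$.
\end{theorem}

\begin{proof}
It suffices to prove the bound for runs that are cut off after finitely many moves. Fix the server, and fix a public history in which no wrong value has been revealed. Let the current items be $\mathbf k=(k_1,\dots,k_p)$, and suppose that all keys are right. If the server's vector is $v$, the probability of a later wrong revelation is $\langle v,\Gamma_{\mathbf k}v\rangle$ for some operator $0\le\Gamma_{\mathbf k}\le I$. This operator depends only on the history and on $\mathbf k$.

Draw the $k_i$ independently from their key distributions. For a vector-valued function $f(\mathbf k)$, define
\[
\Win(f)=\E\langle f,\Gamma_{\mathbf k}f\rangle,\qquad \Var_if=\|f-\E_{k_i}f\|_2^2 .
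\]
Let $A_\alpha=(400/\kappa)(1+\kappa/8)^\alpha$, and let $\alpha_i$ be the age of key $i$. We claim that for every $f$,
\begin{equation}\label{eq:pot}
\Win(f)\le\Phi(f):=(1-\theta)\|f\|_2^2+\theta\sum_iA_{\alpha_i}\Var_if .
\end{equation}
At the start of the run this is the theorem. At the end it is trivial, since $\Win=0$. We use backward induction, and write $\Win'$ and $\Phi'$ for the quantities after the next move.

Two observations will be used. First, suppose that a vector $\psi$ depends on the current items and also on choices that the user has forgotten. Let $f'$ be its expectation given the items. Since $\Gamma'$ depends only on the items, the cross terms between $f'$ and $\psi-f'$ vanish, and so
\begin{equation}\label{eq:forget}
\E\langle\psi,\Gamma'\psi\rangle\le\Win'(f')+\|\psi-f'\|_2^2 .
\end{equation}
Second, a linear contraction that does not involve $k_j$ commutes with $\E_{k_j}$, so it cannot increase $\Var_j$.

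\smallskip\noindent\emph{Renew and Split.} Let the trial be on key $i$, of age $\alpha$, and put $X=\Var_if$. Apply Theorem~\ref{thm:one} for each value of the other items, and average. By induction, the server's chance after a decoy is at most
\[
\Phi(Bf)\le\Phi(f)-(1-\theta)\rho_0 .
\]
By~\eqref{eq:L}, \eqref{eq:forget} and induction, its chance after the real procedure is at most
\[
L+\Phi'(f')\le\Phi(f)-(1-\theta)\rho_1+\theta\,(L+Y-A_\alpha X),
\]
where $Y$ is the sum of the weighted variances of the new keys. Here we used $\|f'\|_2^2=\|f\|_2^2-\rho_1-L$. The two procedures are equally likely, so it is enough to show that
\begin{equation}\label{eq:need}
L+Y-A_\alpha X\le\frac{1-\theta}{\theta}\,\rho .
\end{equation}
For Renew we have $A_{\alpha+1}(1-\kappa/4)\le A_\alpha(1-\kappa/8)\le A_\alpha-50$. By (ii) and (iii), the left side of~\eqref{eq:need} is then at most $(50+36A_{\alpha^*}/\kappa)\rho$. For Split, (ii) gives
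\[
L+Y\le(50+64A_0)(X+\rho)\le A_{\alpha^*}(X+\rho),
\]
so the left side is at most $A_{\alpha^*}\rho$. Since $A_{\alpha^*}\le\frac98\cdot65A_0<30000/\kappa$, both bounds are at most $2\cdot10^6\rho/\kappa^2$. This proves~\eqref{eq:need}.

\smallskip\noindent\emph{Filter.} The function $f$ is unchanged. On average over the announced bit, $\|f\|_2^2$ and the variances of the other keys stay the same. The variance of the filtered key does not increase, by the law of total variance.

\smallskip\noindent\emph{Drop.} Put $f'=\E_{k_i}f$. By~\eqref{eq:forget}, $\Win(f)\le\Phi'(f')+\Var_if$. This is at most $\Phi(f)$, because $\|f'\|_2^2=\|f\|_2^2-\Var_if$ and $A_{\alpha_i}\ge1$.

\smallskip\noindent\emph{Reveal.} The value is right and is determined by the history, so nothing changes.

\smallskip\noindent\emph{Talk.} Each transcript $o$ acts on the server's vector by an operator $K_o$ that is independent of the keys, and $\sum_oK_o^\dagger K_o=I$. Hence $\sum_o\Phi(K_of)=\Phi(f)$. If the user rejects $o$ with probability at least $1/2$, the contribution of $o$ is at most $\frac12\|K_of\|_2^2\le\Phi(K_of)$. Otherwise the new key, if any, is right and has variance zero. The contribution is then at most $\Phi(K_of)$ by induction.
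\end{proof}

\section{An Explicit Rigid Code}\label{sec:code}

We encode a table of $2^{h_0}$ words, where $h_0\le m+2$. Let $\gamma$ be the power of two with $1/(4m^2)<\gamma\le1/(2m^2)$. Let $D$ be the least power of four with $\sqrt D\ge16m/\gamma$. Put $d=\gamma D/2$ and $s=2D+d+2$. Then $1/\gamma$, $D$, $d$ and $s$ are all $\polylog n$. Fix a systematic Reed--Solomon code over $\F$ with $2D$ message symbols, $d$ parity symbols and distance $d+1$. A \emph{cell} is an item that consists of one address.

\subsection{The Construction}

\paragraph{Layers.} Let $S$ be a list of more than $D$ cells, possibly with repetitions. Let $e$ be least with $2^eD\ge|S|$; in our uses $e\le2m$. Extend $S$ cyclically to a list $\widetilde S$ of length $2^eD<2|S|$, indexed by pairs $(u,p)\in\F_2^e\times[D]$. Theorem~\ref{thm:bias} gives vectors $\omega_1,\dots,\omega_D\in\F_2^e$ of bias at most $\gamma/8$.

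For each $u\in\F_2^e$ we form an item called the \emph{star} of $u$. It consists of the $2D$ cells at positions $(u,p)$ and $(u+\omega_p,p)$ for $p\in[D]$, followed by $d$ new cells that hold their Reed--Solomon parity symbols. Let $P(S)$ be the list of all the new cells. Its length $2^ed$ is a power of two, and
\[
\gamma|S|/2\le|P(S)|\le\gamma|S| .
\]
The \emph{layer} on $S$ has one test for each pair $(u,p)$. Its first $s-2$ slots hold the cells of the star of $u$. Its last two slots hold the stars of $u$ and $u+\omega_p$. An assignment is allowed if both stars are codewords.

\paragraph{Nesting.} Put the words of the table at the leaves of a complete binary tree. We give each node $v$ a list $Y_v$ of cells. For a leaf it is that leaf's cell. For an internal node, let $S_0$ be the concatenation of its children's lists. As long as $|S_j|>D$, build the layer on $S_j$ and put $S_{j+1}=P(S_j)$. Suppose that this stops with $S_J$. Then $Y_v$ is $S_0$ followed by $S_1,\dots,S_J$, where each of the latter is stretched to length $|S_1|$ by repeating every entry equally often in place.

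The length $n_h$ of $Y_v$ and the number $J$ depend only on the height $h$ of $v$. By induction on $h$ we have $J\le\log|S_0|\le2m$ and $n_h\le2n_{h-1}(1+J\gamma)\le2n_{h-1}(1+1/m)$, so that
\begin{equation}\label{eq:len}
2^h\le n_h\le3\cdot2^h .
\end{equation}
The encoding therefore has at most $3\cdot2^{h_0}$ cells. It can be computed in time $2^{h_0}\polylog n$ and linear space. The address of a cell is its first position in the root's list.

\paragraph{Tests.} Each leaf has one test, which holds the leaf's cell in every slot and allows everything. Leaf tests form one \emph{type}. The tests in the $j$th layers of all nodes of height $h'$ form the type $(h',j)$. The subtree of a node $v$ of height $h$ contains $T_h\le1+2mh$ types. To sample from the test system $\nu_v$, pick one of these types uniformly, and then a uniform test of that type in the subtree. Write $\mu_v$ for the key distribution. The encoding of any table is valid for every $\nu_v$.

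\begin{lemma}\label{lem:sample}
Let $v'$ be a child of $v$. A test drawn from $\nu_v$ lies in the subtree of $v'$ with probability at least $1/(4m+2)$, and conditioned on this event it has law $\nu_{v'}$. In expected time and space $\polylog n$, one can prepare $\sum_\tau\sqrt{\nu_v(\tau)}\ket{\tau}$, and one can sample a test and a slot conditioned on the item in that slot.
\end{lemma}

\begin{proof}
Each of the $T_{h-1}$ types that occur in the subtree of $v'$ is divided equally between the two children. This gives the conditional law, and the probability is $T_{h-1}/(2T_h)\ge1/(4m+2)$. The state is a uniform superposition over $\polylog n$ types, followed by a uniform superposition over a set whose size is a power of two.

A star occurs only in the last two slots of the tests of its own layer, $D$ times in each. A cell occurs only in tests belonging to its own node and that node's ancestors. In each list $\widetilde S_j$ of such a node it fills at most two intervals, which can be computed from the lengths. So we can count and index the occurrences of an item within each type, and sample one with the correct weight.
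\end{proof}

\subsection{Proof of Rigidity}

The argument follows the spectral proof of distance for expander codes~\cite{SS,Spielman}, with inner products in place of probabilities.

\begin{theorem}\label{thm:rigid}
There is $\kappa=1/\polylog n$ such that every $\nu_v$ is $\kappa$-rigid.
\end{theorem}

\begin{proof}
For a leaf, $\mu_v$ is a point mass and there is nothing to prove. Let $v$ be internal, of height $h$, with lists $S_0,\dots,S_J$. Take $a$ and $\bar a$ as in Definition~\ref{def:rigid}. We may assume $a\ne0$ and scale so that $\|a\|_2=1$. Define $\eta\in[0,1]$ by
\[
\eta^2=1-\Var\bar a=\|a-\bar a\|_2^2+\|\E\bar a\|^2 .
\]
Write $\Ot(\eta)$ for a quantity bounded by $\eta\polylog n$. We will show that $1=\Ot(\eta)$, which proves the theorem.

By orthogonality,
\begin{equation}\label{eq:ip}
\langle a(c,t),a(c,t')\rangle=\sum_{z\text{ wrong at both }t\text{ and }t'}\|u_{c,z}\|^2\ \ge\ 0 .
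\end{equation}
We start with two general facts.

\smallskip\noindent\emph{(A) One may replace $a$ by $\bar a$.} Pick $c$ and $i$ at random. Let $j$ and $j'$ be slots, possibly equal and possibly depending on $\tau_i$. Write $a_j=a(c,(i,j))$ and $\bar a_j=\bar a(\tau_i[j])$. Bounding one slot by the sum over all $s$ slots gives $\|a_j\|_2,\|\bar a_j\|_2\le\sqrt s$ and $\|a_j-\bar a_j\|_2\le\eta\sqrt s$. By Cauchy--Schwarz,
\[
\E\big|\langle a_j,a_{j'}\rangle-\langle\bar a_j,\bar a_{j'}\rangle\big|\le2s\eta .
\]
The bound is still $\Ot(\eta)$ after conditioning on the type of $\tau_i$.

\smallskip\noindent\emph{(B) Partial means of $\bar a$ are small.} For a set $C$ of pairs $(\tau,j)$, put $\pi_C=\E[\mathbf 1_C(\tau,j)\,\bar a(\tau[j])]$. We claim that $\|\pi_C\|^2\le5\eta$. Pick marks $t=(i,j)$ and $t'=(i',j')$ uniformly subject to $i\ne i'$. The pairs $(\tau_i,j)$ and $(\tau_{i'},j')$ are independent, so
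\[
\langle\pi_C,\pi_{\overline C}\rangle=\E\big[\mathbf 1_C(\tau_i,j)\,\mathbf 1_{\overline C}(\tau_{i'},j')\,\langle\bar a(k(c,t)),\bar a(k(c,t'))\rangle\big].
\]
Replacing $\bar a$ by $a$ changes this by at most $2\eta$, and by~\eqref{eq:ip} makes it nonnegative. Hence $\eta^2\ge\|\pi_C+\pi_{\overline C}\|^2\ge\|\pi_C\|^2-4\eta$, as claimed.

\smallskip\noindent\emph{One layer.} For a list $S$ of items, let $w(S)$ be the average of $\|\bar a(k)\|^2$ over $S$. Consider the layer on $S=S_j$ at $v$, where $j<J$, and let $Z$ be the list of its stars. Its tests make up a whole type of $\nu_v$, and we condition on that type.

If an allowed answer is wrong on the star of $u$, then it is wrong in more than $d$ of the first $s-2$ slots. So~\eqref{eq:ip} gives $d\|a_{s-1}\|^2\le\sum_{l\le s-2}\|a_l\|^2$. Averaging and using (A),
\begin{equation}\label{eq:local}
w(Z)\le\frac4\gamma\,w(\widetilde S)+w(P(S))+\Ot(\eta).
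\end{equation}
In the test $(u,p)$, the cell at position $(u,p)$ belongs to both stars. An answer that is wrong on it is wrong on both. So by~\eqref{eq:ip}, the squared norm of $a$ at its slot is at most $\langle a_{s-1},a_s\rangle$. Write $\bar a(u)$ for the value of $\bar a$ on the star of $u$. Averaging and using (A),
\[
w(\widetilde S)\le\E_{u,p}\langle\bar a(u),\bar a(u+\omega_p)\rangle+\Ot(\eta)\le\|\E_u\bar a(u)\|^2+\frac\gamma8\,w(Z)+\Ot(\eta).
\]
The second step is the Fourier expansion of $\bar a$ over $\F_2^e$ together with the bias bound. By (B), applied to slot $s-1$ of this layer, $\|\E_u\bar a(u)\|^2\le5\eta(sT_h)^2=\Ot(\eta)$. Substituting~\eqref{eq:local} and rearranging gives $w(\widetilde S)\le\frac\gamma4w(P(S))+\Ot(\eta)$. Since $w(S)\le2w(\widetilde S)$, we obtain
\begin{equation}\label{eq:chain}
w(S_j)\le w(S_{j+1})+\Ot(\eta).
\end{equation}

\smallskip\noindent\emph{All layers at $v$.} The list $S_J$ has at most $D$ cells, and each such cell $k$ has $\mu_v(k)\ge1/(T_hsD)$. Indeed, if $J\ge1$ then $k$ lies in one of the at most $D$ stars of the last layer. If $J=0$ then the subtree has no layers at all, and $\mu_v$ is uniform on its at most $D$ leaves. By (B), $\mu_v(k)^2\|\bar a(k)\|^2\le5\eta$, so $w(S_J)=\Ot(\eta)$. Applying~\eqref{eq:chain} at most $2m$ times gives $w(S_j)=\Ot(\eta)$ for every $j$. Hence $w(Y_v)=\Ot(\eta)$.

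\smallskip\noindent\emph{The whole subtree.} Draw a test from $\nu_v$ and one of its first $s-2$ slots uniformly. We claim that the law of the cell in that slot is pointwise at most $(24/\gamma)\Unif(Y_v)$, where $\Unif$ counts entries with multiplicity.

Given the type $(h',j)$ and the node $v'$ of the test, this law is a mixture of $\Unif(\widetilde S_{j-1})$ and $\Unif(S_j)$, taken at $v'$. We have $\Unif(\widetilde S_{j-1})\le2\Unif(S_{j-1})$. Each list $S_l$ of $v'$, after stretching, fills at least a $\gamma/4$ fraction of $Y_{v'}$. By~\eqref{eq:len}, the lists $Y_{v'}$ of the nodes of height $h'$ together fill at least a third of $Y_v$. Averaging over $v'$ gives the factor $2\cdot(4/\gamma)\cdot3$. For leaf tests the factor is at most $3$. This proves the claim.

It follows that $\|\bar a_l\|_2^2=\Ot(\eta)$ for every $l\le s-2$, and by (A) the same holds for $\|a_l\|_2^2$. An answer that is wrong in slot $s-1$ is wrong in an earlier slot, so $\|a_{s-1}\|_2^2=\Ot(\eta)$. The items in slots $s-1$ and $s$ have the same law, so two uses of (A) give $\|a_s\|_2^2=\Ot(\eta)$. Averaging over the slots yields $1=\|a\|_2^2=\Ot(\eta)$.
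\end{proof}

\section{The Main Theorem and Its Corollary}

\subsection{Reads, Writes and Audits}\label{sec:rw}

\begin{theorem}\label{thm:main}
In the quantum query model of Section 2.1, for all sufficiently large $n=2^m$ and all $\lambda\ge1$, there is an explicit protocol for files of $n$ words with lifetime error $2^{-\lambda}$ and the following resource bounds.
\begin{itemize}
\item The honest server stores $O(n)$ words.
\item The user stores $\lambda\polylog n$ classical bits. She also uses $\polylog n$ qubits, which hold nothing between requests.
\item Pre-processing has expected cost $\lambda n\polylog n$. A read has expected cost $\lambda\polylog n$, a write has expected amortized cost $\lambda\polylog n$, and an audit has expected cost $\lambda^2\polylog n$.
\end{itemize}
\end{theorem}

\begin{proof}
We describe a basic checker with lifetime error $1-\theta$, and then repeat it.

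\smallskip\noindent\emph{Levels.} The user keeps a counter of the number of writes modulo $n$. Level $m$ holds the file as it was when the counter was last zero. For $j<m$, level $j$ is nonempty exactly when bit $j$ of the counter is one. It then holds $2^j$ later writes as pairs (index, value), sorted by index, with newer pairs first among equal indices. Lower levels hold newer writes.

A level of $N$ words is turned into a table of $4N$ words. The table contains the level itself, a Reed--Solomon encoding of it of length $2N$, and $N$ zeros. The encoding takes time $N\polylog n$ and linear space by the additive FFT~\cite{GM}. The server stores each table in the code of Section~\ref{sec:code}. For each table the user holds one ripe key for the root.

\smallskip\noindent\emph{Lookups.} To \emph{copy} a ripe key, the user repeats Split until a trial is real, and then repeats Renew on both new keys until they are ripe. To look up a word of a table, she does the following.
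\begin{enumerate}
\item Copy the root key. Keep one result as the root key, and call the other the working key.
\item Suppose that the working key belongs to an internal node $v$. Let $v'$ be the child of $v$ on the path to the wanted word. Copy the working key. For one of the two results, sample a test from $\nu_v$ and a slot conditioned on its item, and announce only whether the test lies in the subtree of $v'$. This is a Filter move.
\item If it does, that key has law $\mu_{v'}$ by Lemma~\ref{lem:sample}. Make it the working key, now for $v'$, and drop the other. If it does not, drop it and let the other be the working key for $v$.
\item Repeat Steps 2 and 3 until the working key belongs to a leaf. Reveal its value and drop it.
\end{enumerate}
A lookup makes $O(m^2)$ copies in expectation, and a copy takes $O(1/\kappa)$ trials in expectation. By Lemma~\ref{lem:sample} and Theorem~\ref{thm:rigid}, a lookup has expected cost $\polylog n$.

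\smallskip\noindent\emph{Reads.} The user binary-searches the nonempty levels below $m$ in increasing order, using lookups. She returns the newest value found for the wanted index. If there is none, she looks the word up in level $m$.

\smallskip\noindent\emph{Writes.} Let $j$ be the lowest zero bit of the counter, or $j=m$ if there is none.
\begin{enumerate}
\item Look up every word of levels $0,\dots,j-1$, and also of level $m$ if $j=m$. Write these words and the new pair into scratch memory, under the offline checker of Theorem~\ref{thm:offline} with fresh coins.
\item Draw an item $k$ from the key distribution of the root of the new table.
\item Under the offline checker, compute the new level $j$, its table and the table's encoding. Write the cells to the server as they are produced, and record those that belong to $k$.
\item Complete the offline check. If it passes, make $k$ the root key of level $j$, drop the keys of the merged levels, and advance the counter.
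\end{enumerate}
Pre-processing builds level $m$ from $x$ in the same way. Building level $j$ costs $2^j\polylog n$, and happens at most $w/2^j$ times in the first $w$ writes. So the amortized cost is $\polylog n$.

\smallskip\noindent\emph{Audits.} Let $X$ denote the \emph{configuration}, that is, the counter together with the contents of the nonempty levels. Put $q=2\lambda+3$. A challenge $\beta$ consists of $q$ independent uniform positions in the Reed--Solomon part of each level's table. Let $H(X)_\beta$ be the counter together with the words at these positions in the nonempty levels. In an audit, the user picks and announces a fresh $\beta$, obtains $H(X)_\beta$ by lookups, and outputs it.

\smallskip\noindent\emph{Error of the basic checker.} The correct tables are determined by the initial file and the requests, so they are part of the public history. Lookups use only the moves of Section~\ref{sec:many}. In Step 1 of a write, the scratch memory is only written to. The coins of the offline checker affect nothing before its verdict, so we may regard them as tossed after Step 1. If all revealed values have been right, the rest of the write is therefore a Talk move followed by Drop moves. Indeed, either every scratch read is right, and then the new key is right for every $k$, or the user rejects with probability at least $1/2$.

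An output can be wrong only after a wrong value has been revealed. By Theorems~\ref{thm:many} and~\ref{thm:rigid}, the probability that this ever happens is at most $1-\theta$, where $\theta=1/\polylog n$.

\smallskip\noindent\emph{Repetition.} The user runs $R=\lceil\lambda/\theta\rceil$ basic checkers with independent coins. She passes each request to all of them in turn, with the same $\beta$ in the case of an audit. She rejects if one of them rejects or if their outputs differ. Otherwise she gives their common output.

All the checkers write the same tables, so the honest server stores these once, and the scratch memory is reused. Level $m$ alternates between two areas, so that its old contents survive until every checker has finished with them. Each checker holds $O(m)$ keys of $\polylog n$ bits. This gives the resource bounds. With the honest server no check fails and all outputs are right.

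To bound the error, consider the following game with a fixed finite number of rounds. The prover chooses the file, the requests and the audit challenges, and acts as the server of one basic checker. In any round it may pass, which leaves the checker untouched. It wins if the checker reveals a wrong value. The argument above shows that the value of this game is at most $1-\theta$.

A server attacking the full protocol gives a prover for $R$ parallel games: in each round, this prover passes in all games except the one whose checker is active. If the user produces a wrong output, then all $R$ checkers have produced it, so all $R$ games are won. By Theorem~\ref{thm:rep}, this has probability at most $(1-\theta)^R\le2^{-\lambda}$. The bound does not depend on the number of rounds, so it holds for an infinite run.
\end{proof}

\subsection{Storage Enforcement}

It remains to carry the list decoding argument of~\cite{HKRU} over to quantum memory. Two distinct configurations differ in the counter or in some level, and the Reed--Solomon codes have relative distance more than $1/2$. Hence
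\begin{equation}\label{eq:coll}
\Pr_\beta[H(X)_\beta=H(X')_\beta]\le2^{-q}\qquad\text{for }X\ne X'.
\end{equation}
The next lemma plays the role of the Johnson bound. Its proof is the pretty good measurement argument of~\cite{BK,KT}.

\begin{lemma}\label{lem:pgm}
For each $\beta$, let $M_{\beta,z}\ge0$ be operators on a finite-dimensional space with $\sum_zM_{\beta,z}\le I$. Put $M_X=\E_\beta M_{\beta,H(X)_\beta}$. For every $\eta>0$ there is a measurement $\{G_X\}$ such that, for all $X$ and all density operators $\sigma$,
\[
\tr(M_X\sigma)\ge\eta\quad\Longrightarrow\quad\tr(G_X\sigma)\ge\eta^2-2^{-q}.
\]
\end{lemma}

\begin{proof}
Consider the families $(\sigma_X)$ of positive operators with total trace one and $\sum_X\tr(M_X\sigma_X)\ge\eta$. If there are none, the lemma is vacuous. Given one, put
\[
\bar\sigma=\sum_X\sigma_X,\qquad\sigma_{\beta,z}=\sum_{X:\,H(X)_\beta=z}\sigma_X,\qquad G_X=\bar\sigma^{-1/2}\sigma_X\bar\sigma^{-1/2}.
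\]
Inverses are taken on the support of $\bar\sigma$, and the measurement is completed arbitrarily outside it. By Cauchy--Schwarz for the Frobenius norm,
\[
\eta^2\le\Big(\E_\beta\sum_z\tr(M_{\beta,z}\sigma_{\beta,z})\Big)^2\le\Big(\E_\beta\sum_z\|\bar\sigma^{1/4}M_{\beta,z}\bar\sigma^{1/4}\|_F^2\Big)\Big(\E_\beta\sum_z\|\bar\sigma^{-1/4}\sigma_{\beta,z}\bar\sigma^{-1/4}\|_F^2\Big).
\]
The first factor is at most $\E_\beta\sum_z\tr(M_{\beta,z}\bar\sigma)\le1$. By~\eqref{eq:coll}, the second is
\[
\sum_{X,X'}\Pr_\beta[H(X)_\beta=H(X')_\beta]\,\tr(G_X\sigma_{X'})\le\sum_X\tr(G_X\sigma_X)+2^{-q}.
\]
So every family has a measurement with $\sum_X\tr(G_X\sigma_X)\ge\eta^2-2^{-q}$. This quantity is bilinear, and both the families and the measurements form compact convex sets. By the minimax theorem, one measurement works for all families. Apply it to a family supported on a single $X$.
\end{proof}

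An \emph{audit program} $\A$ is a program that, given $n$, $\lambda$ and the size of the server's memory, computes to any precision the quantum operation that the server applies in each round of an audit. Its running time and temporary workspace are unrestricted, and it may depend on the file.

\begin{corollary}\label{cor:enforce}
Fix an initial file and a sequence of requests, of any length, that ends in an audit. Let $x$ be the resulting file. Suppose that when this audit starts, everything the server can access consists of $Q$ qubits, and that it then follows an audit program $\A$. Suppose also that the user of Theorem~\ref{thm:main} completes the sequence without rejecting with probability $\eps\ge2^{1-\lambda}$. Then:
\begin{itemize}
\item[(i)] There is a measurement, depending only on $\A,n,\lambda,Q$ and $\eps$, which recovers $x$ from the joint state of the user and the server at the start of the audit with probability at least $(\eps-2^{-\lambda})^2-2^{-2\lambda-3}$. It need not be efficient.
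\item[(ii)] $Q+|\A|\ge C(x)-\lambda\polylog n$.
\end{itemize}
\end{corollary}

\begin{proof}
Let the user's state have $Q_0=\lambda\polylog n$ bits, including a flag that records an earlier rejection. Let $\sigma$ be the joint state on $Q+Q_0$ qubits. It is independent of $\beta$. Let $M_{\beta,z}$ be the measurement operator for the event that the audit with challenge $\beta$ outputs $z$. By Theorem~\ref{thm:main}, the true configuration $X$ satisfies $\tr(M_X\sigma)\ge\eps-2^{-\lambda}$. Since $X$ determines $x$, Lemma~\ref{lem:pgm} gives (i).

For (ii), let $\mathcal L=\{X':\|M_{X'}\|>2^{-\lambda-1}\}$. This list contains $X$. Lemma~\ref{lem:pgm} with $\eta=2^{-\lambda-1}$ gives $\tr G_{X'}\ge2^{-2\lambda-3}$ for every $X'\in\mathcal L$. The traces sum to $2^{Q+Q_0}$, so
\[
\log|\mathcal L|\le Q+Q_0+2\lambda+3 .
\]
Each $M_{X'}$ is an increasing limit of computable operators, obtained by cutting the audit off after finitely many rounds. Hence $\mathcal L$ can be enumerated from $\A,n,\lambda$ and $Q$. We may assume that $Q$ and $|\A|$ are at most $C(x)=O(n\log n)$, since otherwise (ii) is trivial. Describing $X$ by its place in the enumeration gives $C(x)\le|\A|+Q+Q_0+O(\lambda+\log n)$.
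\end{proof}

\appendix
\section{Tables}\label{app}

\begin{table}[htbp]
\centering\small
\caption{Schemes for a file of $n$ words. Costs include the server's work. An entry of $1$ hides factors polynomial in $\log n$ and the security parameter, and write costs may be amortized. A dash means that the scheme does not provide the operation.}
\medskip
\begin{tabular}{lllccc}
\toprule
Scheme & Queries & Restriction & Read & Write & Audit\\
\midrule
Husain et al.~\cite{HKRU} & classical & one secret per audit & -- & -- & $n$\\
Hash trees~\cite{Merkle,BEGKN} & classical & cryptographic & $1$ & $1$ & --\\
Shi et al.~\cite{SSP} & classical & cryptographic & $1$ & $1$ & $1$\\
Anthoine et al.~\cite{ADH} & classical & cryptographic reads and writes & $1$ & $1$ & $n$\\
van Dam--Yuan~\cite{vDY} & quantum & memory fixed during a request & $1$ & $\ge n$ & --\\
Theorem~\ref{thm:main} & quantum & noiseless channel & $1$ & $1$ & $1$\\
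\bottomrule
\end{tabular}
\end{table}

Earlier work falls into a classical and a quantum group. In the \emph{classical} group, Juels and Kaliski~\cite{JK} introduced proofs of retrievability, and Dodis, Vadhan and Wichs~\cite{DVW} gave information-theoretic schemes for a bounded number of audits. The audits of Anthoine et al.~\cite{ADH} can be repeated without limit and need no hardness assumption, but they take about $\sqrt n$ communication and linear server time. Even with cryptography, classical memory checkers with polylogarithmic private space need overhead $\Omega(\log n/\log\log n)$~\cite{DNRV,BKV}. Our hierarchy of erasure-coded levels is taken from~\cite{SSP,CKO}, and our cascade of expander layers is modelled on Spielman's codes~\cite{Spielman}.

In the \emph{quantum} group, the protocol of~\cite{GLM} detects a server that records a query, but it does not compare the answers with a file deposited earlier. Xu et al.~\cite{XTDS} use decoys, including repeated queries, to test a delegated quantum memory. Anand et al.~\cite{ACKM} verify a public quantum oracle with the help of a trusted classical oracle for the same data, which our user lacks. The principle that a secret may be used again when no disturbance is seen also underlies key recycling in quantum authentication~\cite{FS}. What is new here is the notion of rigidity, the contraction and potential arguments built on it (Theorems~\ref{thm:one} and~\ref{thm:many}), the rigidity of nested expander codes (Theorem~\ref{thm:rigid}), and the resulting checker.

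\end{document}
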